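\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\safe}{\blacktriangle}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\hK}{\hat K}
\newcommand{\name}[1]{\mathit{#1}}
\newcommand{\stamp}{\name{stamp}}
\newcommand{\token}{\name{token}}
\newcommand{\lack}{\name{lack}}
\newcommand{\Grid}{\name{Grid}}
\newcommand{\Pos}{\name{Pos}}
\newcommand{\rt}{\mathsf{r}}
\newcommand{\up}{\mathsf{u}}
\newcommand{\dia}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Undecidability of Anonymous Conversations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An \emph{anonymous conversation} is a finite sequence of the pseudo-anonymous public announcements of {\AA}gotnes, Galimullin, Satoh and Tojo. We study such conversations among three or more agents. We first show that, over any finite set of atoms, a single finite model can be turned by conversations into every finite state of knowledge of two of the agents, up to bisimulation. We then consider the logic that quantifies over conversations. In contrast to arbitrary and group announcement logic, even its \emph{model checking} problem is undecidable, on a fixed finite model and with two nested quantifiers. With unrestricted nesting, and with the safety operator when there are exactly three agents, the problem is many-one equivalent to true first-order arithmetic. Finally, we give a fixed epistemic formula for which it is undecidable whether announcing it repeatedly in a given finite model ever reveals an announcer. With two agents, or with safe announcements only, model checking is decidable.
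\end{abstract}

\section{Introduction}

An anonymous message is seldom the last one. A post on a message board gets answers, and a whistleblower writes again. What one would like to verify is therefore a property of the whole exchange. Can the participants bring about a certain state of knowledge? Will one of them be identified in the end?

{\AA}gotnes, Galimullin, Satoh and Tojo \cite{anon} model a single such message. In their \emph{pseudo-anonymous announcement} $\phi\dagger$, some agent who knows $\phi$ makes it public, and each agent observes only whether she herself is the author. They show that this operator reduces to epistemic logic. They also introduce \emph{safe} announcements $\phi\ddagger$, governed by a fixpoint operator $\safe$, and show that these act as ordinary public announcements. They propose quantification over anonymous announcements as a next step, and expect much of the theory of quantified public announcements to carry over.

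In arbitrary and group announcement logic \cite{apal,gal}, quantifying over one announcement is the same as quantifying over finite sequences. This is why these logics can express that a protocol exists. Their satisfiability problems are undecidable \cite{fvd,avdf}, and with common knowledge even $\Sigma^1_1$-hard \cite{gk}, but model checking is in PSPACE \cite{gal}. Anonymous announcements do not compose in this way, so we quantify over sequences directly. We call them \emph{conversations}, and read $\Diamond\psi$ as ``$\psi$ holds after some conversation''.

In this paper we prove three results, each for three or more agents.
\begin{itemize}
\item Fix finitely many atoms. From one finite model, conversations can give two of the agents any finite state of knowledge about these atoms, up to bisimulation (Corollary~\ref{cor:seed}).
\item Model checking for $\Diamond$ is undecidable on a fixed finite model, already with two nested quantifiers (Theorem~\ref{thm:undec}). The set of all formulas true in that model is many-one equivalent to true arithmetic (Theorem~\ref{thm:arith}). For exactly three agents the latter result uses $\safe$, which is then common knowledge.
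\item For one fixed formula, it is undecidable whether repeating it in a given finite model keeps all its authors anonymous (Theorem~\ref{thm:repeat}).
\end{itemize}
We know of no earlier logic of quantified announcements with an undecidable model checking problem; see \cite{tba} for a survey.

Throughout, the update is exactly that of \cite{anon}. There are no postconditions, no private channels and no atoms recording who said what. This is the main difficulty. An announcement that is true everywhere changes nothing, so every useful announcement deletes a state. Moreover, an agent can be kept from being the author only by deleting a state that she considers possible. A conversation thus uses up the agents' ignorance. The key construction is a finite structure in which anonymous announcements regenerate this ignorance as fast as they use it.

That anonymity can provide privacy is an idea from cryptography. Alpern and Schneider \cite{as} used it for key exchange, and \cite{ikos,begi} for general secure computation. Our use of an announcement with two possible authors as a private message comes from there. Those protocols, however, can toss fresh coins, designate speakers and refer to a party's own past messages, and none of this is available here. Epistemic planning with purpose-built action models is known to be undecidable \cite{ba,lps}, also without postconditions \cite{ab,ach}, and we borrow from this work the idea of growing a chain of states to store a computation. The link between updates and refinements is from \cite{vdf,rml}. Forcing a grid by a quantifier over announcements goes back to \cite{fvd}, and our use of one agent to survey the grid is a form of the spy point technique \cite{bs}.

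Section~\ref{sec:bg} gives the background. Section~\ref{sec:speak} contains the key construction, and Section~\ref{sec:upd} uses it to build models. We treat the quantifier in Section~\ref{sec:quant} and repeated announcements in Section~\ref{sec:rep}, and close with open problems in Section~\ref{sec:disc}.

\section{Background}
\label{sec:bg}

Let $N$ be a finite set of agents. A \emph{model} $M=(S,\sim,V)$ has an equivalence relation $\sim_i$ for each $i\in N$. In a \emph{finite} model, $S$ is finite and only finitely many atoms are true anywhere. The classes $[s]_i$ of $\sim_i$ are the \emph{$i$-cells}; cells of different agents count as different. \emph{Epistemic} formulas are built from atoms with $\neg$, $\wedge$ and $K_i$, and $\hK_i$ is the dual of $K_i$. A set of states is \emph{definable} if it is the extension of an epistemic formula. We write $M|X$ for the restriction of $M$ to $X$. The relativisation $\phi^\psi$ holds at a $\psi$-state iff $\phi$ holds there in the restriction to the $\psi$-states.

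We use standard facts about bisimulation \cite{del}. In particular, states of finite models are bisimilar iff they satisfy the same epistemic formulas. We write $M,s\equiv M_1,s_1$ if some bisimulation links $s$ to $s_1$ and relates every state of either model to a state of the other.

\begin{definition}[\cite{anon}]
The model $M^{\phi\dagger}$ has as states the pairs $(s,i)$ with $M,s\models K_i\phi$. The pair $(s,i)$ has the valuation of $s$, and
\[(s,i)\sim_k(t,j)\quad\text{iff}\quad s\sim_k t\text{ and }(i=k\Leftrightarrow j=k).\]
\end{definition}

We call $(s,i)$ the \emph{copy} of $s$ with \emph{author} $i$. The safety formula $\safe\phi$ is the greatest fixpoint of $x\mapsto\bigvee_G\bigwedge_{i\in G}K_i(\phi\wedge x)$, where $G$ ranges over the groups of three agents. If $|N|=3$, it says that $\phi$ holds throughout the connected component of the current state.

\begin{definition}
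A \emph{conversation} is a finite, possibly empty, sequence of steps, each leading from a pointed model $M,s$ to some $M^{\phi\dagger},(s,i)$ with $\phi$ epistemic. Its last model is \emph{reachable} from its first. The language $\lang_\Box$ extends epistemic logic with $\Box$, where
\[M,s\models\Box\psi\quad\text{iff}\quad\psi\text{ holds in every pointed model reachable from }M,s,\]
and $\Diamond=\neg\Box\neg$. The language $\lang_{\Box\safe}$ also has $\safe$.
\end{definition}

Bisimilar pointed models admit the same announcements by the same authors, with bisimilar results. So both languages are bisimulation invariant. As a tool, we will also use a more flexible update.

\begin{definition}
For a family $\chi=(\chi_i)_{i\in N}$ of epistemic formulas, the result $M^\chi$ of the \emph{directed announcement} $\chi$ is defined like $M^{\phi\dagger}$, but its states are the pairs $(s,i)$ with $M,s\models K_i\chi_i$.
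\end{definition}

Thus $\phi\dagger$ is the case in which all $\chi_i$ equal $\phi$. Directed announcements respect $\equiv$. An $i$-cell $J$ is \emph{active} if $K_i\chi_i$ holds on it, and \emph{silent} otherwise. It gives rise to at most two $i$-cells of $M^\chi$, its \emph{children}: the set $J^+$ of copies of its states with author $i$, and the set $J^-$ of copies with another author. Two observations will be used throughout.
\begin{description}
\item[Projection.] The map $(s,i)\mapsto s$ preserves valuations and relations. So a formula built from literals with $\wedge$, $\vee$ and the $\hK_j$ holds at $s$ if it holds at a copy of $s$.
\item[Survival.] If $[s]_j$ is active and $i\neq j$, then every child of $[s]_i$ contains a copy of $s$.
\end{description}
In particular, announcing a formula that is true everywhere leaves the model unchanged up to $\equiv$.

\begin{proposition}
Model checking $\lang_{\Box\safe}$ on finite models is decidable if $|N|\le2$. It is decidable for every $N$ if conversations consist of safe announcements.
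\end{proposition}
\begin{proof}
If $|N|\le2$, copies with different authors are unrelated, so $M^{\phi\dagger},(s,i)$ is bisimilar to the restriction of $M,s$ to $K_i\phi$. A safe announcement of $\phi$ gives a model bisimilar to the restriction to $\safe\phi$ \cite[proof of Lemma~3]{anon}. The definable sets are the unions of bisimilarity classes. In both cases, therefore, $\Box$ ranges over a computable set of submodels.
\end{proof}

For lower bounds it suffices to consider three agents $a,b,c$. Given a model $M$ for these, let $M^+$ give each further agent the universal relation.

\begin{lemma}
\label{lem:more}
Up to $\equiv$, the models reachable from $M^+,s$ are the models $M_1^+,s_1$ with $M_1,s_1$ reachable from $M,s$. Hence a formula of $\lang_\Box$ holds at $M^+,s$ iff it holds at $M,s$ with the further agents' knowledge read as the global modality.
\end{lemma}
\begin{proof}
The same sets are definable in $M$ and $M^+$. Announcements that are true everywhere can be skipped on both sides. If $\phi$ is false somewhere, no further agent knows it, and $(M^+)^{\phi\dagger}=(M^{\phi\dagger})^+$. The second claim follows by induction, since the global modality respects $\equiv$.
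\end{proof}

From now on $N=\{a,b,c\}$ unless stated otherwise.

\section{Choosing Who May Speak}
\label{sec:speak}

We now surround a model with finitely many extra states, so that conversations can perform any number of directed announcements on it.

To silence a cell, we keep a disposable state in it, a \emph{token}, and announce something that is false there. This deletes the token, so we need a way of making new ones. Consider a state $x$ with a silent $a$-cell and active $b$- and $c$-cells. Suppose that $b$ confuses $x$ with a state $z$, an \emph{anchor}, at which only $b$ can speak. At $(x,b)$, agent $b$ still considers an anchor possible. At $(x,c)$ he has heard somebody else speak, so he does not. Thus $a$ now considers possible two states that a formula can tell apart. The second can serve as a token. The first, which we call a \emph{stamp}, can do the same again. It remains to organise the supply of tokens that this process itself needs.

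\subsection{Equipped models}

Write $a'=b$, $b'=c$ and $c'=a$. Reserve atoms $p_i^r$ and $q_i^r$ for $i\in N$ and $r\in\{1,2,3,4\}$, and let $o$ say that none of them holds. The \emph{core} of a model is its restriction to $o$. States satisfying some $q_i^r$ are \emph{$i$-anchors}, and $\name{anchor}$ is the disjunction of all $q_i^r$. Put
\begin{gather*}
\stamp_i^r=p_i^r\wedge\hK_{i'}q_i^r,\qquad
\token_i^r=p_i^r\wedge\neg\hK_{i'}q_i^r,\\
\name{main}_i=o\vee\textstyle\bigvee_r(p_i^r\vee q_i^r\vee q_{i'}^r).
\end{gather*}

\begin{definition}
The pair $(i,r)$ is \emph{in stock} if $\name{main}_i\to\hK_i\token_i^r$ holds at all states. A model is \emph{equipped} if all pairs with $r\le3$ are in stock and the following hold at all states, for all $i,j,r$.
\begin{itemize}
\item[\rm(E1)] At most one reserved atom is true.
\item[\rm(E2)] $(p_i^r\vee q_i^r)\to K_{i'}(p_i^r\vee q_i^r)$.
\item[\rm(E3)] $\stamp_i^r\to K_{i''}\stamp_i^r$ and $\token_i^r\to K_{i''}\token_i^r$.
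\item[\rm(E4)] $o\to K_j\neg\name{anchor}$.
\item[\rm(E5)] $\name{main}_i\to\hK_i\stamp_i^r$.
\end{itemize}
\end{definition}

The cells described by (E2) and (E3) are \emph{side cells}, and all others are \emph{main cells}. So $[s]_i$ is main iff $s$ satisfies $\name{main}_i$, and we have the following table.
\begin{center}
\begin{tabular}{lccc}\toprule
&$i$-cell&$i'$-cell&$i''$-cell\\\midrule
core state&main&main&main\\
$i$-stamp or $i$-token&main&side&side\\
$i$-anchor&main&side&main\\\bottomrule
\end{tabular}
\end{center}

Every finite model $B$ without reserved atoms is the core of a finite equipped model $B^*$, built as follows. Take a new $i$-cell $Z_i$ for each agent $i$. For each $i$, each $r$, and each $J$ that is an $i$-cell of $B$ or is $Z_i$, add two $p_i^r$-states $x,y$ and a $q_i^r$-state $z$. Put $x$ and $y$ into $J$, put $z$ into $Z_i$ and $Z_{i''}$, and make $\{x,z\}$ an $i'$-cell. The remaining cells of $x$ and $y$ are singletons. Then $x$ is a stamp, $y$ is a token, and all the conditions hold.

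\subsection{Simulating directed announcements}

For a directed announcement $\chi$, define
\begin{align*}
\pi&=\textstyle\bigwedge_i\bigl(\token_i^1\to K_i(o\to\chi_i^o)\bigr)\wedge(\token_a^1\to K_a\neg\name{anchor}),\\
\rho_a&=\neg\token_a^2\wedge\neg\token_c^3,\\
\rho_b&=\neg\token_b^2\wedge\neg\token_a^4,\\
\rho_c&=\neg\token_c^2\wedge\neg\token_b^4.
\end{align*}
The formula $\pi$ performs $\chi$, and $\rho_i$ refills the stock of $i$. The last conjunct of $\pi$ is there only for Lemma~\ref{lem:one}.

\begin{lemma}
\label{lem:sim}
Let $M$ be equipped with core $B$. Announcing $\pi,\rho_a,\rho_b,\rho_c$ in this order gives an equipped model. Forgetting the last three authors is an isomorphism from its core to $B^\chi$.
\end{lemma}
\begin{proof}
First consider any announcement that is false only at tokens, in a model satisfying (E1)--(E5). Say that it \emph{touches} $(i,r)$ if it is false at some $\token_i^r$-state. By (E2) and (E3), the side cells of stamps and anchors are active, and so are those of the tokens of untouched pairs. By Projection, (E1), (E2) and (E4) are preserved, and copies of tokens are tokens. By Survival, untouched pairs stay in stock. We also have:
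\begin{itemize}
\item[$(*)$] If every $i$-anchor has an active main cell, then all copies of $i$-stamps are stamps, and (E3) and (E5) are preserved for $i$.
\end{itemize}
Indeed, by Survival every child of the $i'$-cell of an anchor contains a copy of that anchor. This gives the first claim, and with it (E3). Survival applied to the stamps gives (E5).

\emph{The announcement $\pi$.} The $i$-cell of a core state $s$ contains a $\token_i^1$-state, no tokens of other agents, and no anchor. So it is active iff $B,s\models K_i\chi_i$, and the new core is $B^\chi$. Every anchor has a main cell belonging to $b$ or $c$. This cell contains no core state, so it is active. Hence $(*)$ applies to all agents. Only pairs with $r=1$ are touched.

\emph{The announcement $\rho_i$.} Suppose that the two pairs it mentions are in stock. They belong to $i$ and $i''$. So all main cells of $i$ and $i''$ are silent, while those of $i'$ are active. Each core state has exactly one copy, with author $i'$, and the core is unchanged. The anchors of $i'$ and of $i''$ have a main $i'$-cell, so $(*)$ applies to these two agents.

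An $i$-anchor has only the copy with author $i'$. An $i$-stamp $x$ has exactly the copies $(x,i')$ and $(x,i'')$. The $i'$-cell of the first contains an anchor and that of the second does not. So the first is a stamp and the second a token. Both lie in the only child of $[x]_i$. Hence (E5) holds for $i$, and all four pairs of $i$ are in stock. Finally, if $J$ is an $i''$-cell of $i$-stamps, then $J^+$ consists of tokens and $J^-$ of stamps. So (E3) holds for $i$.

\emph{The stock.} After $\pi$, all pairs with $r\in\{2,3\}$ are in stock. So $\rho_a$ has what it needs, and it supplies $(a,4)$ for $\rho_b$, which supplies $(b,4)$ for $\rho_c$. The pairs $(b,2)$ and $(c,2)$ are untouched until they are needed. At the end, all pairs except $(a,4)$ and $(b,4)$ are in stock.
\end{proof}

The stock also shows which of the four announcements is due.

\begin{lemma}
\label{lem:one}
For every $\chi$ there is an epistemic formula $\psi_\chi$ such that, in any equipped model, announcing $\psi_\chi$ four times gives the same model as announcing $\pi,\rho_a,\rho_b,\rho_c$.
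\end{lemma}
\begin{proof}
Let $\lack_i^r$ say that some state at most four steps away satisfies $\name{main}_i\wedge\neg\hK_i\token_i^r$. From a $j$-token we can step to a $j$-stamp, a $j$-anchor, a $j''$-stamp and a $j''$-anchor. So for each $i$, every token is within four steps of an anchor whose $i$-cell is main.

By the previous proof, after $\pi$ no main $a$-cell with an anchor contains a $\token_a^1$-state. There are no $\token_c^3$-states after $\rho_a$ or after $\rho_b$, and no $\token_a^4$-states after $\rho_b$. Also, $\lack_i^r$ is false when $(i,r)$ is in stock. Thus at every token and at each of the four stages, exactly the appropriate antecedent holds in
\begin{align*}
\psi_\chi={}&(\neg\lack_a^1\wedge\neg\lack_c^3\to\pi)\wedge(\lack_a^1\to\rho_a)\\
&\wedge(\lack_c^3\wedge\neg\lack_a^4\to\rho_b)\wedge(\lack_c^3\wedge\lack_a^4\to\rho_c).
\end{align*}
At all other states, all four consequents are true.
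\end{proof}

\begin{lemma}
\label{lem:drop}
If $M$ is equipped with core $B$ and $s$ is a core state, then a model isomorphic to $B,s$ is reachable from $M,s$.
\end{lemma}
\begin{proof}
Announce $\neg\token_b^1\wedge\bigwedge_r\neg p_a^r$. Each core state gets one copy, with author $c$. Its $a$-cell now contains only core states, by (E4). Its $b$- and $c$-cells still contain copies of stamps, by Survival. Now announce $o$. Exactly the core states remain, each with author $a$.
\end{proof}

\section{Update Expressivity}
\label{sec:upd}

A \emph{two-agent model} is a model for $a$ and $b$ without reserved atoms. For such a model $T$, let $\overline T$ give $c$ the identity relation. Let $\xi$ define a set $X$ in $\overline T$. We have the following operations.
\begin{itemize}
\item The directed announcement $(\bot,\bot,\xi)$ yields $\overline{T|X}$.
\item The directed announcement $(\top,\bot,\xi)$ \emph{duplicates $X$ for $a$}. It keeps all states, with author $a$, and adds a new state for each $s\in X$, with author $c$. The new state joins the $b$-cell of $s$. The new states that come from one $a$-cell form a new $a$-cell. The relation of $c$ remains the identity.
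\item Likewise, $(\bot,\top,\xi)$ \emph{duplicates $X$ for $b$}.
\end{itemize}
Without equipment, only the first operation is available.

\begin{lemma}
\label{lem:inert}
Up to $\equiv$, every model reachable from $\overline T,t$ has the form $\overline{T|X},t$.
\end{lemma}
\begin{proof}
When $\xi$ is announced, every $\xi$-state has an active $c$-cell. By Survival, the projection onto the $\xi$-states satisfies the back condition for $a$ and $b$. For $c$ it does so trivially. Now use induction.
\end{proof}

Write $B_{ab}$ for $B$ without the relation of $c$. Say that $c$ \emph{knows the facts} in $B$ if states in the same $c$-cell have the same valuation. In this case $c$ can be told everything else, without $a$ or $b$ learning anything about $B_{ab}$.

\begin{lemma}
\label{lem:inform}
If $B$ is finite and $c$ knows the facts in $B$, then directed announcements lead from $B,s$ to a model $\equiv\overline{B_{ab}},s$.
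\end{lemma}
\begin{proof}
Let $\theta=K_a\xi$, where $\xi$ does not mention $c$. Perform $(\theta,\bot,\top)$. Each $b$-cell has one child. Each $a$-cell $J$ has a full copy $J^-$, and a second full copy $J^+$ if $\theta$ holds on $J$. So the projection is a bisimulation for $a$ and $b$, and $K_c\theta$ holds on every $J^+$.

Next perform $(\theta\to K_c\theta,\bot,\bot)$. This deletes whole $a$-cells. It keeps $J^+$ if $\theta$ holds on $J$, and it keeps $J^-$ otherwise. So every state of $B$ still has a copy, and the projection is still a bisimulation for $a$ and $b$. Now $\theta$ is constant on $c$-cells. Formulas not mentioning $c$ that were constant on $c$-cells remain so.

Do this for all such formulas $K_a\xi$, and symmetrically for all $K_b\xi$. Up to equivalence in $B$ there are finitely many. Afterwards every formula not mentioning $c$ is constant on $c$-cells. Agreement on these formulas is then the required bisimulation.
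\end{proof}

A two-agent model $T,t$ \emph{refines} $B,s$ if some relation containing $(t,s)$ satisfies the atoms condition and the forth condition from $T$ to $B$. Fix three atoms $m,e,f$. A two-agent model is \emph{rich} if these atoms are mutually exclusive in it and each of them is true somewhere in every cell.

\begin{lemma}
\label{lem:build}
Let $B$ be finite and rich, and let $T,t$ be a finite connected refinement of $B,s$. Then directed announcements lead from $\overline B,s$ to a model $\equiv\overline T,t$.
\end{lemma}
\begin{proof}
We may assume that $B$ is bisimulation contracted, so that each of its states is definable. Regard the refinement relation as a model, with componentwise relations. Its first projection is a bisimulation onto $T$. Replacing $T$ by this model, we may assume that some map $h:T\to B$ with $h(t)=s$ preserves valuations and relations.

The states of the models we build are triples $(u,x,y)$, where $u\in B$ determines the valuation, $x$ is the \emph{$a$-index} and $y$ is the \emph{$b$-index}. Two triples are $i$-related iff their first components are $i$-related and their $i$-indices agree. So each $i$-cell has an index, and it \emph{meets} the indices that its states have for the other agent. We start with the triples $(u,0,0)$. To \emph{create} an index for $i$, we duplicate for $i$ some states of $i$-index $0$, and give the new states that index.

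Fix an even $n\ge4$ that is at least twice the number of cells of $T$.
\begin{enumerate}
\item Create the \emph{small} indices $g=1,\dots,n$ in order, odd ones for $a$ and even ones for $b$. For $g$, duplicate the $e$-states whose other index is $0$ or $g-1$. For $g=1$, also duplicate the $f$-states.
\item Create the \emph{large} indices $n+g$ for $g=1,\dots,n$ in order, each for the agent who does not own $g$. For $n+g$, duplicate all states whose other index is $0$, $g$ or large.
\end{enumerate}
These steps are possible provided that, at each stage, the cells of each index are definable. By richness, the cells of small index are those without an $m$-state. Among them, those of index $1$ are those with an $f$-state. Inductively, those of index $g\ge2$ are the remaining ones that meet $g-1$. In the first phase all other cells have index $0$. In the second, a cell of index $n+g$ meets exactly one small index, namely $g$, while a cell of index $0$ meets at least two. So all indices are definable.

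At the end, for every large $a$-index $x$ and large $b$-index $y$, all triples $(u,x,y)$ are present. They form a definable copy of $B$, so each of them is definable by relativisation. Assign distinct large $i$-indices $\nu(J)$ to the $i$-cells $J$ of $T$, and consider
\[v\longmapsto\bigl(h(v),\nu([v]_a),\nu([v]_b)\bigr).\]
This map preserves valuations, and two states are $i$-related iff their images are. So it is a bisimulation onto its image, and we finish by restricting to that image. The image of $t$ descends from $s$.
\end{proof}

Combining Lemmas~\ref{lem:inform} and~\ref{lem:build} with Lemmas~\ref{lem:sim} and~\ref{lem:drop}, we get the following.

\begin{theorem}
\label{thm:refine}
Let $M$ be finite and equipped, with core $B$. Suppose that $c$ knows the facts in $B$ and that $B_{ab}$ is rich. Let $T,t$ be a finite connected refinement of $B_{ab},s$. Then from $M,s$ one can reach both an equipped model with core $\equiv\overline T,t$, and a model $\equiv\overline T,t$.
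\end{theorem}

\begin{corollary}
\label{cor:seed}
Let $|N|\ge3$ and let $Q$ be a finite set of atoms. There is a finite model $M$ with the following property. For every finite two-agent model $T,t$ over $Q$, some conversation leads from a state of $M$ to a model whose reduct to $a$ and $b$ is bisimilar to $T,t$.
\end{corollary}
\begin{proof}
Choose $m,e,f$ and the reserved atoms outside $Q$. Let $W$ have one state for each valuation of $Q$ and one for each of $m,e,f$, with both relations universal. The component of $t$ refines $W$ at the state with the valuation of $t$. Apply Theorem~\ref{thm:refine} to $(\overline W)^*$, and use Lemma~\ref{lem:more}.
\end{proof}

\section{Quantifying over Conversations}
\label{sec:quant}

With equipment, a quantifier can build models. Without it, a quantifier on $\overline T$ can only delete states, and can therefore be used to inspect what was built. We combine the two.

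\subsection{Computations}

Let each number $x_0$ effectively code a pair $(k,R)$, with $k$ even and $R\subseteq\mathbb N^k$ recursively enumerable, so that all such pairs have codes. Put
\[w(x_0,\dots,x_j)=0^{x_0+1}1\#\;0^{x_1+1}1^2\#\cdots0^{x_j+1}1^{j+1}\#.\]
Let $L_{\rm all}$ consist of the words $w(x_0,\dots,x_k)$ where $x_0$ codes some $(k,R)$. Let $L_{\rm yes}$ consist of those for which $R(x_1,\dots,x_k)$ holds as well.

Let $\Gamma$ be a finite alphabet containing $\rhd,0,1,\#,\sqcup,\$$. A \emph{rule} $\delta:\Gamma^3\to\Gamma$ turns a row $z_0z_1\cdots$ into the row with $\$$ in position $0$ and $\delta(z_x,z_{x+1},z_{x+2})$ in position $x+1$. We fix $\Gamma$ and, for each of the two languages $L$, a rule with the following properties.
\begin{itemize}
\item If $w\in L$, then in the run from $\rhd w\sqcup^\omega$ all rows from some point on are equal, and so are all columns from some point on. The letters $\rhd,0,1,\#,\sqcup$ occur only in row $0$, and $\$$ only in column $0$.
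\item No row is repeated in the run from $\rhd w\sqcup^\omega$ for $w\in\{0,1,\#\}^*\setminus L$, or in the run from $\rhd w$ for $w\in\{0,1,\#\}^\omega$.
\end{itemize}
Such rules come from the usual encoding of a Turing machine. The first step replaces the input letters by working copies and places the head next to $\rhd$. The machine walks to the first blank, and then semi-decides $L$ while counting its steps. A halting configuration repeats forever.

\subsection{Undecidability}

We use the following atoms, called \emph{sorts}: the letters of $\Gamma$, and
\[m,\ e,\ f,\ \name{mark},\ \name{free},\ \name{out}_\rt,\ \name{in}_\rt,\ \name{out}_\up,\ \name{in}_\up.\]
Let $W$ be the two-agent model with one state of each sort and universal relations. Our fixed model is $M_0=(\overline W)^*$, and $s_0$ is its state of sort $\rhd$.

Call a finite pointed model \emph{admissible} if its point has sort $\rhd$, each state satisfies exactly one atom, which is a sort or reserved, and $c$ knows the facts in the core. Then $M_0,s_0$ is admissible, and by Projection admissibility is preserved by conversations.

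The nodes of a grid will be $a$-cells, and its edges $b$-cells. For a direction $d\in\{\rt,\up\}$ and $\gamma\in\Gamma$, put
\begin{gather*}
\dia d\psi=\hK_a(\name{out}_d\wedge\hK_b(\name{in}_d\wedge\psi)),\qquad[d]\psi=\neg\dia d\neg\psi,\\
P_\gamma=\hK_a\gamma,\qquad\ell=\textstyle\bigvee_{\gamma\in\Gamma}\gamma,\qquad\mu=\hK_a\name{mark},\\
\mathsf V\psi=K_b(\ell\to\psi),\qquad\hat{\mathsf V}\psi=\neg\mathsf V\neg\psi.
\end{gather*}
The modality $\dia d$ leads from an $a$-cell to its \emph{$d$-successors}. The $a$-cells over which $\mathsf V$ ranges at the point are \emph{visible}. For nonempty words, let $\dia\gamma\psi=P_\gamma\wedge\psi$ and $\dia{\gamma v}\psi=P_\gamma\wedge\dia\rt\dia v\psi$. A word $v$ is \emph{readable} if $\dia v\top$ holds at the point. By Projection, a word that is readable after a conversation was readable before it.

Let $L$ be one of the two languages, with rule $\delta$. Let $\name{Local}_L$ say that exactly one $P_\gamma$ holds and that, for all $d$ and all $\alpha,\beta,\gamma\in\Gamma$,
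\begin{gather*}
\dia d\top\wedge[d](\mu\wedge\hK_a\ell),\\
(P_\rhd\vee P_0\vee P_1\vee P_\#)\to[\rt](P_0\vee P_1\vee P_\#\vee P_\sqcup),\qquad P_\sqcup\to[\rt]P_\sqcup,\\
(P_\rhd\vee P_{\$})\to[\up]P_{\$},\qquad
P_\alpha\to[\rt]\bigl(P_\beta\wedge\dia\rt P_\gamma\to[\up]P_{\delta(\alpha,\beta,\gamma)}\bigr).
\end{gather*}
Finally, put
\begin{align*}
\name{Test}&=\textstyle\bigwedge_d\bigl(\hat{\mathsf V}\dia d(\mu\wedge\hK_a\ell)\to\hat{\mathsf V}\mu\bigr)\wedge\mathsf V\bigl(\dia\rt\dia\up\mu\to[\up][\rt]\mu\bigr),\\
\Grid_L&=\mathsf V\name{Local}_L\wedge\Box\name{Test}.
\end{align*}
We write $\Grid_{\rm all}$ and $\Grid_{\rm yes}$ for the two instances.

For $w\in L$ we define a two-agent model $G_w$. Choose $X>|w|+1$ and $Y\ge1$ such that the columns of the run are equal from $X$ on, and its rows from $Y$ on. There is an $a$-cell for each $(x,y)$ with $0\le x\le X$ and $0\le y\le Y$. It contains a $\name{mark}$-state, and a state whose sort is the letter at $(x,y)$. The letter states form one $b$-cell, and each $\name{mark}$-state is a $b$-cell by itself. For each $(x,y)$ and $d$, a two-element $b$-cell joins an $\name{out}_d$-state in $(x,y)$ to an $\name{in}_d$-state in $(\min(x+1,X),y)$ if $d=\rt$, or in $(x,\min(y+1,Y))$ if $d=\up$. The point is the letter state of $(0,0)$.

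\begin{lemma}
\label{lem:complete}
If $w\in L$, then $\overline{G_w}$ satisfies $\Grid_L$ at its point.
\end{lemma}
\begin{proof}
Cutting coordinates off at $X$ and $Y$ preserves letters, so $\name{Local}_L$ holds everywhere. By Lemma~\ref{lem:inert}, it remains to check $\name{Test}$ in every submodel containing the point. There, an $a$-cell that still has its letter state is visible, which gives the first conjunct. The two paths in the second conjunct, if both exist, end in the same $a$-cell.
\end{proof}

\begin{lemma}
\label{lem:sound}
If $M,s$ is admissible and satisfies $\Grid_L$, then $\rhd w$ is readable for some $w\in L$.
\end{lemma}
\begin{proof}
The \emph{type} of an $a$-cell is the set of epistemic formulas $K_a\xi$ true on it. There are finitely many types, and we identify each with a formula defining the union of its cells. The type of a cell determines the types of its $d$-successors, and whether $\name{Local}_L$ holds. Call a type visible if some visible cell has it.

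Consider announcing $\name{mark}\to\theta$, for a type $\theta$. Since $c$ knows the facts in the core, every core state that is not a $\name{mark}$-state has a copy with author $c$. The $a$-cells $J$ of type $\theta$ are active, so each has a full copy $J^+$. Children of other $a$-cells falsify $\mu$. Moreover, $b$ does not distinguish author $a$ from author $c$. So a path from $s$ through a visible cell and along edges can be copied with author $c$. If it ends in a cell $J$ of type $\theta$, we may give its last $\name{in}$-state author $a$, so that it ends in $J^+$.

We draw two conclusions from the truth of $\name{Test}$ at $(s,c)$.
\begin{enumerate}
\item \emph{Successors of visible types are visible.} Suppose that a visible cell has a $d$-successor of type $\theta$. This successor satisfies $\mu\wedge\hK_a\ell$. So $\hat{\mathsf V}\dia d(\mu\wedge\hK_a\ell)$ holds at $(s,c)$, and hence so does $\hat{\mathsf V}\mu$. By Projection, some visible cell has type $\theta$.
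\item \emph{From a visible type, any $\rt\up$-path and any $\up\rt$-path end in the same type.} Realise both paths from one visible cell, and let the first end in type $\theta$. By (1), its last cell satisfies $\mu$. Copy both paths as above. The first copy ends in a $\mu$-state, so the second does too. Hence the second path ends in type $\theta$.
\end{enumerate}

Let $\tau(0,0)$ be the type of $[s]_a$. Choose $\tau(x+1,0)$ to be an $\rt$-successor of $\tau(x,0)$, and $\tau(x,y+1)$ to be a $\up$-successor of $\tau(x,y)$. All these types are visible. By (2) and induction on $y$, the only $\rt$-successor of $\tau(x,y+1)$ is $\tau(x+1,y+1)$. So every row after the first is determined by its first entry, and two rows coincide.

By $\name{Local}_L$, the letters of $\tau$ form a run of $\delta$. Its first row is $\rhd w\sqcup^\omega$ with $w$ finite, or $\rhd w$ with $w$ infinite. As a row repeats, $w$ is finite and belongs to $L$. Row $0$ shows that $\rhd w$ is readable.
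\end{proof}

Let $\name{Only}_{x_0}$ be the epistemic formula saying that every readable word of length at most $|{\rhd}w(x_0)|$ is a prefix of $\rhd w(x_0)$. Where it holds, a word $\rhd w(y_0,\dots,y_j)$ can be readable only if $y_0=x_0$.

\begin{theorem}
\label{thm:undec}
Let $|N|\ge3$. There are a finite pointed model and an epistemic formula $\beta$ such that it is undecidable, given an epistemic formula $\alpha$, whether $\Diamond(\alpha\wedge\Box\beta)$ holds in that model.
\end{theorem}
\begin{proof}
Let $x_0$ code $(k,R)$. We claim that $M_0,s_0\models\Diamond(\name{Only}_{x_0}\wedge\Grid_{\rm yes})$ iff $R\ne\emptyset$. From left to right, use Lemma~\ref{lem:sound}. From right to left, every $G_w$ refines $W,s_0$, so Theorem~\ref{thm:refine} and Lemma~\ref{lem:complete} apply. Non-emptiness of $R$ is undecidable. For more agents use Lemma~\ref{lem:more}.
\end{proof}

\subsection{True arithmetic}

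We now let alternating quantifiers choose $x_1,\dots,x_k$ one at a time. Each must fix a further part of the input word while leaving the rest open, and must hand on working equipment. Conversations cannot create readable words, so earlier choices cannot be revoked.

A cell is \emph{free} if it contains a $\name{free}$-state, and $F_i$ abbreviates $\hK_i\name{free}$. The sorts $m,e,f,\name{mark},\name{out}_\up,\name{in}_\up$ are \emph{plain}. Let $\name{Open}$ be the conjunction of the following, for $\{i,j\}=\{a,b\}$.
\begin{itemize}
\item[(O1)] $F_i\to\hK_i(\sigma\wedge F_j)$ for every sort $\sigma$.
\item[(O2)] $\hK_i(\sigma\wedge F_j)$ for every plain sort $\sigma$.
\item[(O3)] $\ell\to F_b$.
\end{itemize}

For a word $v=\gamma_0\cdots\gamma_n$ with $\gamma_0=\rhd$ we define a two-agent model $T_v$. It has $a$-cells $I_0,\dots,I_{n+1}$ and $b$-cells $J_0,\dots,J_{n+1}$. The cells $I_{n+1}$ and $J_{n+1}$ share one state of each sort. For each $l\le n$ there are the following further states:
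\begin{itemize}
\item an $\name{out}_\rt$-state in $I_l\cap J_l$, and an $\name{in}_\rt$-state in $J_l\cap I_{l+1}$;
\item a $\gamma_l$-state, and one state of each plain sort, in $I_l\cap J_{n+1}$;
\item one state of each plain sort in $J_l\cap I_{n+1}$.
\end{itemize}
The point is the $\rhd$-state of $I_0$. The formula $\name{Open}$ holds everywhere in $T_v$. The only $\rt$-successor of $I_l$ is $I_{\min(l+1,n+1)}$. So $v$ is readable, and every readable word is a prefix or an extension of $v$.

\begin{lemma}
\label{lem:open}
Let $B$ be a two-agent model in which each state satisfies exactly one atom and $\name{Open}$ holds everywhere. Let $s$ have sort $\rhd$ and satisfy $\dia v\dia\rt F_a$, where $v$ begins with $\rhd$. Then $B,s$ is refined by $T_u$ whenever $v$ is a prefix of $u$, and by $G_w$ whenever $v$ is a prefix of $\rhd w$.
\end{lemma}
\begin{proof}
Both kinds of target begin with a path of cells $I_0,J_0,\dots,I_n,J_n$ that reads $v$. These cells contain only the $\name{in}_\rt$- and $\name{out}_\rt$-states of the path, the letter states for $v$, and plain states. Fix a corresponding path in $B$ that starts at $[s]_a$ and leads into a free $a$-cell. Let each cell on the target's path \emph{match} its counterpart, and let every $i$-cell of the target match all free $i$-cells of $B$. Relate two states if they have the same sort and both their cells match. By (O3), the points are related.

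Let $x$ be related to $y$, and let $z\sim_ix$. If $[y]_i$ is free, (O1) gives a state in it related to $z$. Otherwise $[x]_i$ lies on the path and $[y]_i$ is its counterpart. If $z$ is an $\name{in}_\rt$- or $\name{out}_\rt$-state, take its counterpart. If it is a letter state, take a state of the same sort in $[y]_i$ and use (O3). If it is plain, use (O2).
\end{proof}

\begin{theorem}
\label{thm:arith}
Let $\lang$ be $\lang_{\Box\safe}$ if $|N|=3$, and $\lang_\Box$ if $|N|\ge4$. Model checking $\lang$ on finite models is many-one equivalent to true first-order arithmetic. This remains so when the pointed model is a suitable fixed one.
\end{theorem}
\begin{proof}
The result of a given conversation on a finite model is computable, and so is $\safe$. Hence formulas translate effectively into arithmetic, with a number quantifier for each $\Box$.

For the converse we work with three agents and an operator $\mathsf A$, read either as $\safe$ or as the global modality. By Lemma~\ref{lem:more}, the second reading covers $|N|\ge4$. Any arithmetical sentence can be put effectively in the form
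\[\exists x_1\forall x_2\cdots\exists x_{k-1}\forall x_k\,R(x_1,\dots,x_k)\]
with $R$ recursively enumerable. Let $x_0$ code $(k,R)$, and let $\Phi_j(x_1,\dots,x_j)$ result from removing the first $j$ quantifiers. Let $\name{Eq}$ be the epistemic formula whose truth at all states says that a model is equipped. For $0\le j\le k$, put
\begin{align*}
\name{End}_j&=\neg\dia{01^{j+1}\#}\neg\dia\rt F_a,\\
\Pos_j&=\mathsf A\bigl(\name{Eq}\wedge(o\to\name{Open}\wedge\name{End}_j)\bigr)\wedge\name{Only}_{x_0}\wedge\Diamond\Grid_{\rm all}.
\end{align*}
In admissible models, $\name{Open}$, $\name{End}_j$ and readability depend only on the core, since all their modalities are guarded by sorts.

A \emph{$j$-position} is an admissible model satisfying $\Pos_j$. We may assume that the formula under $\mathsf A$ holds at all its states. Indeed, if $\mathsf A$ is $\safe$, we can pass to the component of the point, which changes no truth values. Let $X_j$ be the set of tuples $\vec x=(x_1,\dots,x_j)$ for which $\rhd w(x_0,\vec x)$ is readable. We need three facts.

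(a) \emph{In a $j$-position, $X_j\ne\emptyset$.} By Lemma~\ref{lem:sound} and Projection, $\rhd w$ is readable for some $w\in L_{\rm all}$. By $\name{Only}_{x_0}$, we have $w=w(x_0,x_1,\dots,x_k)$ for some $x_1,\dots,x_k$.

(b) \emph{In a $j$-position, let $\vec x\in X_j$ and $v=\rhd w(x_0,\vec x)$. Then Theorem~\ref{thm:refine} applies to all the targets of Lemma~\ref{lem:open}.} The model is equipped, $c$ knows the facts in the core, and (O2) gives richness. By $\name{End}_j$, the point satisfies $\dia v\dia\rt F_a$. Note that this uses only the first conjunct of $\Pos_j$.

(c) \emph{Let $v=\rhd w(x_0,\vec x)$ with $\vec x\in\mathbb N^j$. An admissible equipped model with core $\equiv\overline{T_v}$ is a $j$-position, and has $X_j=\{\vec x\}$.} In $T_v$, a path reading $01^{j+1}\#$ ends in $I_n$ or $I_{n+1}$, so $\name{End}_j$ holds everywhere. This gives the first conjunct. The description of the readable words of $T_v$ gives $\name{Only}_{x_0}$ and $X_j=\{\vec x\}$. Finally, $w(x_0,\vec x)$ extends to a word of $L_{\rm all}$, so (b) and Lemma~\ref{lem:complete} give $\Diamond\Grid_{\rm all}$.

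Now let $\Psi_k=\Diamond\Grid_{\rm yes}$, and for $j<k$ let
\[\Psi_j=\begin{cases}\Diamond(\Pos_{j+1}\wedge\Psi_{j+1})&\text{if $j$ is even,}\\ \Box(\Pos_{j+1}\to\Psi_{j+1})&\text{if $j$ is odd.}\end{cases}\]
We claim that a $j$-position satisfies $\Psi_j$ iff $\Phi_j$ holds of some tuple in $X_j$ (for even $j$), or of every tuple in $X_j$ (for odd $j$). We use downward induction.

Let $j=k$, which is even. If $\Psi_k$ holds, then Lemma~\ref{lem:sound}, Projection and $\name{Only}_{x_0}$ give a tuple in $X_k\cap R$. The converse follows from (b) and Lemma~\ref{lem:complete}.

Let $j<k$ be even. Suppose that $\vec x\in X_j$ and $\Phi_{j+1}(\vec x,y)$ holds. By (b) and (c), we can reach a $(j+1)$-position with $X_{j+1}=\{(\vec x,y)\}$. It satisfies $\Psi_{j+1}$ by induction. Conversely, suppose that a reachable $(j+1)$-position satisfies $\Psi_{j+1}$. By (a), its set $X_{j+1}$ contains some $(\vec x,y)$, and $\Phi_{j+1}(\vec x,y)$ holds by induction. By Projection, $\vec x$ belongs to $X_j$ in the original position.

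For odd $j$, the same argument applies to $\neg\Psi_{j+1}$ and $\neg\Phi_{j+1}$. This proves the claim.

By Theorem~\ref{thm:refine} and (c), a $0$-position is reachable from $M_0,s_0$. So the given sentence is true iff $M_0,s_0\models\Diamond(\Pos_0\wedge\Psi_0)$.
\end{proof}

\section{Staying Anonymous}
\label{sec:rep}

So far we have not cared whether authors are found out. Say that announcing $\phi$ in $M$ \emph{hides its author} if, for every state $(s,i)$ of $M^{\phi\dagger}$ and every agent $k\ne i$, there is a state $(t,j)\sim_k(s,i)$ with $j\ne i$. This is the property that \cite[Lemma~2]{anon} establishes for safe announcements. For one announcement in a finite model it is easy to check. For repeated announcements we have the following.

\begin{theorem}
\label{thm:repeat}
Let $|N|\ge3$. There is an epistemic formula $\phi$ for which the following problem is $\Pi^0_1$-complete: given a finite model, does every announcement in the sequence $\phi\dagger,\phi\dagger,\dots$ hide its author?
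\end{theorem}
\begin{proof}
Membership in $\Pi^0_1$ is clear. We prove hardness for three agents first.

\emph{A machine.} A \emph{queue machine} acts on a list of at least two labels from a finite set. Depending on the first and last label, it appends a label, and either keeps or drops the first. It halts when the last label belongs to a designated set. Some such machine has a $\Sigma^0_1$-complete halting problem. To see this, let labels carry a tape symbol and a control state. While dropping a configuration of a universal Turing machine symbol by symbol, the queue machine appends a separator and then the next configuration. When it reaches the separator, it appends the last symbol, then appends a blank and drops the separator.

\emph{Its model.} We represent a list by a two-agent model $Q$. There are \emph{hub} cells $H_a$ and $H_b$, and one cell for each item, belonging alternately to $a$ and $b$. Labels are extended by the name of $a$ or $b$. Initially the last label names the owner of the first item. Each state satisfies one of the atoms $\name{hub}$, $\name{link}_a$, $\name{link}_b$ and the extended labels. The hubs share one state for each of these atoms. An item of agent $i$ shares with the other agent's hub a state with its label and a $\name{link}_i$-state. It shares a further $\name{link}_i$-state with the next item, if there is one.

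Let $\{i,j\}=\{a,b\}$. Hubs are the cells with a $\name{hub}$-state. An item of $i$ is first iff it has no $\name{link}_j$-state, and last iff all its $\name{link}_i$-states lie in a hub. Any two states are at most four steps apart. So one directed announcement $\chi$, independent of the list, performs the following case distinction on $\overline Q$.
\begin{itemize}
\item If the last label does not name the owner of the first item, delete all states of the first item.
\item Otherwise, let $i$ own the last item. Duplicate for $j$ three states of $H_j$: the $\name{link}_i$-state in the last item, and the states in $H_a\cap H_b$ for $\name{link}_j$ and for the label to be appended. That label names the owner of the first item if this item is to be kept, and the other agent if not.
\end{itemize}
Repeating $\chi$ runs the machine. By Lemmas~\ref{lem:sim} and~\ref{lem:one}, repeatedly announcing $\psi=\psi_\chi$ in $M=(\overline Q)^*$ runs it in the core.

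\emph{Hiding the authors.} Extend $M$ by new cells $D_a,D_b,D_c$ and by \emph{decoy} states, which satisfy only a new atom $\name{dec}$. One decoy lies in all three new cells. For each $i$-cell $J$ of $M$, one decoy lies in $J$ and in the new cells of the other two agents. Let $\psi_0=\name{dec}\vee\psi^{\neg\name{dec}}$. When $\psi_0$ is announced repeatedly, the non-decoy part evolves as $M$ does under $\psi$, and all descendants of the new cells are active.

Let $(s,i_1,\dots,i_n)$ be a state after $n$ announcements, let $k$ be an agent, and let $j_1,\dots,j_n$ be any agents with $j_l=k$ iff $i_l=k$. Choose a decoy $d\in[s]_k$ whose other two cells are new. Then $(d,j_1,\dots,j_n)$ is a state, and it is $k$-related to $(s,i_1,\dots,i_n)$. This follows by induction on $n$. If $j_n=k$, the two previous states have the same $k$-cell, which is active. Otherwise the relevant cell descends from $D_{j_n}$. So every announcement of $\psi_0$ hides its author.

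\emph{Revealing an author.} In what follows, decoys do not count as core states. Let $\name{Halt}$ be true exactly at the core states if the last label is halting, and nowhere otherwise. Put
\[\phi=\hK_a\name{Halt}\vee\Bigl(\psi_0\wedge\textstyle\bigwedge_iK_i\neg\name{Halt}\Bigr).\]
Until the machine halts, $\phi$ is equivalent to $\psi_0$. Suppose that it has just halted, and let $s$ be a core state. The $a$-cell of $s$ is active. A non-core state in the $b$- or $c$-cell of a core state is a decoy, or a stamp or token of $b$ or $c$. Its $a$-cell contains no core state, so it falsifies $\phi$. As every cell contains a decoy, the $b$- and $c$-cells of core states are silent. Hence all states in the $b$-cell of $(s,a)$ have author $a$.

So all authors are hidden iff the machine never halts. Each of the announcements considered is false somewhere. Further agents with the universal relation therefore never speak, and before halting they consider all three authors possible. This gives the result for $|N|>3$.
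\end{proof}

Until the machine halts, the proof gives more than we asked for. Even in hindsight, each of the three agents considers possible every assignment of the others' announcements to the other two. In particular, with three agents each announcement remains totally anonymous in the sense of \cite{ho}.

\begin{corollary}
Let $|N|\ge3$. There are epistemic formulas $\phi$ and $\name{Halt}$ such that it is undecidable whether, from a given finite pointed model, some sequence of announcements $\phi\dagger$ makes $\name{Halt}$ true. This remains so if each announcement is required to hide its author.
\end{corollary}
\begin{proof}
Start at the $\name{hub}$-state in the previous proof. It has a copy at every step.
\end{proof}

\section{Discussion}
\label{sec:disc}

A single pseudo-anonymous announcement adds no expressive power to epistemic logic. With three agents, however, sequences of them can compute, and nested quantification over such sequences reaches every level of the arithmetical hierarchy from one finite model.

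Theorem~\ref{thm:repeat} also limits what a notion of safety can achieve. No decidable condition on a finite model and a formula is both necessary and sufficient for staying anonymous under repetition. The safe announcements of \cite{anon} avoid this by being conservative: with three agents they require common knowledge, and so exclude the announcements in our proof. That paper also suggests self-referential announcements, which assert that their own author will stay unknown. Any such operator that agrees with $\dagger$ whenever the author is hidden anyway has an undecidable planning problem, by the last corollary.

Several questions remain open. The first is whether $\Diamond\psi$ is decidable on finite models for epistemic $\psi$, since Theorem~\ref{thm:undec} uses a second quantifier. We also do not know whether $\safe$ is needed in Theorem~\ref{thm:arith} for three agents. The conversations of Sections~\ref{sec:speak}--\ref{sec:quant} need not hide their authors, and one may ask whether Theorem~\ref{thm:arith} survives if they must. Finally, our decoys provide anonymity only in the possibilistic sense, and we have not considered agents who reason with probabilities.

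\end{document}
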